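# Local state based games: exact optimization and the optimal price of anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

State based games allow a designer to condition the agents' utilities on a dynamic state. We determine how much efficiency such a state can provide when it is local and anonymous, so that each resource updates its own state from the choices of its own agents. The objective is a sum of terms from an arbitrary fixed finite family of nonnegative rational functions of finitely many actions. We show that all equilibria can be made optimal, for every bound on the system size, if and only if the basic linear programming relaxation is exact for the family. Unless P = NP, these are precisely the families that a central planner can optimize in polynomial time. A deterministic price rule suffices, and better reply processes with a known bound on the expected response time reach the optimum in polynomial expected time. For a general family, if each agent can display one bit, the supremum of the achievable prices of anarchy equals the integrality gap of the relaxation. Lastly, local designs that always induce exact state based potential games have no better price of anarchy than stateless designs.

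*Keywords:* Game theory; Distributed control; Utility design; Price of anarchy

## 1. Introduction

Game theoretic control assigns a local utility function to each agent of a distributed system and lets the agents improve their utilities myopically. The standard measure of such a design is the *price of anarchy*, the worst ratio between the value of an equilibrium and the optimal value. A designer would like this ratio to be one, and would like the agents to reach an equilibrium quickly.

Much is known about designs without a state. In cost sharing, a potential structure is necessary to guarantee pure equilibria (Gopalakrishnan, Marden, & Wierman, 2014). Optimal utilities are known for covering problems (Gairing, 2009), and they can be computed when the welfare at a resource depends only on the number of its users (Paccagnan, Chandan, & Marden, 2020). For concave welfare of this type they match the best known centralized guarantees (Chandan, Paccagnan, & Marden, 2021).

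Marden (2012) developed state based games to give the designer more freedom, and proposed state based potential games as the interface between utility design and learning. States kept at the resources can make the optimum an equilibrium of a budget-balanced game (Marden & Wierman, 2013), and can make it stochastically stable (Marden, 2012). For concave objectives with continuous actions, a state can make *every* equilibrium optimal (Li & Marden, 2013). Learning algorithms are also available beyond the potential structure (Li, Xing, He, & Cheng, 2020). These results leave a basic question about finite action sets. For which objectives can a local state eliminate all inefficient equilibria, and what is the best guarantee when it cannot?

We answer this question for objectives that are sums of terms from a fixed finite family $\Gamma$ of nonnegative rational functions. No monotonicity, symmetry or concavity is assumed. The admissible designs, termed *local protocols*, are anonymous. A resource observes only the choices of its own agents and never reads the state of another resource. The answer is given by the integrality gap $\alpha(\Gamma)$ of the basic linear programming relaxation.

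The first contribution is a dichotomy (Theorem 5.1). Local protocols can make all equilibria optimal, for every bound on the system size, if and only if $\alpha(\Gamma)=1$. By a theorem of Thapper and Živný (2016), centralized optimization is NP-hard in every other case. Hence, unless P = NP, myopic agents with local states can optimize exactly the same families as a polynomial time planner. The protocol is a deterministic price rule with logarithmic memory. Given bounds on the system size and on the agents' expected response time, it stops at an optimum in polynomial expected time from every initial condition. Its main ingredient is a tie-breaking lemma: one small bonus function, the same for all agents and all systems up to the given size, singles out a unique optimum with an inverse polynomial margin.

The second contribution covers all remaining families. No local protocol has a price of anarchy above $\alpha(\Gamma)$, however many states and auxiliary signals it uses (Theorem 4.1). With one signal bit per agent, every smaller value is guaranteed by a finite protocol that does not depend on the system size (Theorem 6.1). With logarithmic memory and the two bounds above, the same guarantee is reached in polynomial expected time (Theorem 6.2).

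Lastly, we show that these gains require leaving the class of exact state based potential games. A local protocol that always induces such games has no better price of anarchy than a stateless protocol with the same signals (Theorem 4.2). For tasks that need $k$ agents, with $k$ a square and without signals, this restriction lowers the guarantee from $1$ to at most $1/\sqrt{k}$ (Section 7.1).

The same relaxation governs other models of local computation. Yoshida (2011) shows that it determines the best constant time approximation for bounded degree constraint satisfaction. Barto and Butti (2022), extending Butti and Dalmau (2021), show that it determines which valued constraint problems an anonymous message passing network can decide. Linear programming duals have also been used as local certificates (Göös & Suomela, 2016; Emek & Gil, 2020). Our problem differs in that the agents only compare payoffs, the play must stop, and every point at which it can stop must be efficient.

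Our price update is the subgradient step of dual decomposition (Komodakis, Paragios, & Tziritas, 2011). In general, convergence of prices does not give convergence of the allocation; see Finster, Goldberg, Lock, and Tullii (2026) for persistent cycling in a related market dynamic. The tie-breaking lemma is what removes this obstacle here. Other borrowed techniques are credited where they are used.

## 2. Preliminaries

### 2.1. Background: state based games

A state based game has a set of agents $N$, a finite choice set $Y$ for each agent, a finite state space $X$, utilities $U_i:Y^N\times X\to\mathbb R$, and a transition kernel $P(\cdot\mid y,x)$. At time $t$ the agents see the state $x(t)$ and select a profile $y(t)$. The next state is drawn from $P(\cdot\mid y(t),x(t))$. The following two notions are due to Marden (2012).

**Definition 2.1 (Recurrent state equilibrium).** Consider the chain on $X$ obtained by holding $y$ fixed. The pair $[y,x]$ is a recurrent state equilibrium, or simply an *equilibrium*, if $x$ is recurrent for this chain and $y$ is a Nash equilibrium of $\{U_i(\cdot,x')\}$ for every state $x'$ reachable from $x$.

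**Definition 2.2 (State based potential game).** The game is an (exact) state based potential game if some function $\phi:Y^N\times X\to\mathbb R$ satisfies

$$U_i(y_i',y_{-i},x)-U_i(y,x)=\phi(y_i',y_{-i},x)-\phi(y,x)$$

for all $i,y,y_i',x$, and $\phi(y,x')\ge\phi(y,x)$ whenever $P(x'\mid y,x)>0$.

### 2.2. Learning in state based games

Better and best replies at time $t$ refer to the function $U_i(\cdot,y_{-i}(t-1),x(t))$. Agent $i$ *moves* at time $t$ if $y_i(t)\ne y_i(t-1)$.

**Definition 2.3 (Responsive process).** Let $\tau\ge1$ be an integer. A learning process is $\tau$-responsive if the following hold for every agent $i$ and time $t$.

(i) The agent moves only to strict better replies.

(ii) Conditioned on the history up to $x(t)$, the number of consecutive steps $t,t+1,\dots$ at which its choice is not a best reply has expectation at most $\tau$.

In the *better reply with inertia* dynamics, each agent that has a strict better reply independently stays with probability $\epsilon\in(0,1)$, and otherwise selects a strict better reply uniformly. This process is $\lceil |Y|/(1-\epsilon)\rceil$-responsive. If one agent per step is selected, cyclically or uniformly, and switches to a best reply unless it already plays one, the process is $|N|$-responsive.

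## 3. Local protocols

### 3.1. Definition of local protocols

Fix an action set $D$ with $q=|D|\ge2$. Fix also a finite family $\Gamma$ of functions, not all zero, each having at most $k$ arguments from $D$ and values in $\{0,1,\dots,B\}$. Nonnegative rational values reduce to this case by scaling.

A *$\Gamma$-system* has finite sets $N$ of agents and $\mathcal R$ of resources. An ordinary resource $r$ is a function from $\Gamma$ whose arguments are filled with agents, possibly with repetition. We write $N_r$ for the ordered list of its distinct agents and $W_r:D^{N_r}\to\{0,\dots,B\}$ for the resulting table. In addition, each agent $i$ has one *private* resource, with $N_r=\{i\}$ and $W_r=0$, which holds the agent's own state. The objective is

$$W(a)=\sum_{r\in\mathcal R}W_r(a_r),\qquad a\in D^N,$$

where $a_r$ is the restriction of $a$ to $N_r$. Its maximum is denoted by OPT.

The *size* of the system is $|\mathcal R|$. Resources may be repeated, and an agent may belong to any number of them. The *type* of a resource consists of its table and whether it is private. The vehicle target assignment problem in Marden (2012) has this form when the number of assignments per vehicle and the number of vehicles able to reach a target are bounded, and the data come from a finite rational set.

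**Definition 3.1 (Local protocol).** A local protocol specifies a finite signal set $M$, so that agent $i$ chooses a pair $y_i=(a_i,z_i)\in Y=D\times M$. For each type of resource it specifies a finite state set $X_r$, a kernel $P_r(\cdot\mid y_r,x_r)$, and a payment $f_{r,i}(y_r,x_r)$ for each position $i$ in $N_r$. On a $\Gamma$-system it induces the state based game with

$$U_i(y,x)=\sum_{r:\,i\in N_r}f_{r,i}(y_r,x_r),\qquad P(x'\mid y,x)=\prod_{r}P_r(x_r'\mid y_r,x_r).$$

Signals do not affect $W$. A protocol has *no signals* if $|M|=1$, and is *stateless* if every $X_r$ is a singleton. Payments need not be budget-balanced.

**Definition 3.2 (Price of anarchy).** A protocol is $\beta$-efficient on a system if the induced game has an equilibrium and every equilibrium satisfies $W(a)\ge\beta\,\mathrm{OPT}$. Its price of anarchy is the supremum of those $\beta\le 1$ for which this holds on all $\Gamma$-systems, and is zero if there is no such $\beta$.

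Throughout, implicit constants and the degrees of polynomials may depend on $\Gamma$ and $\beta$.

### 3.2. The linear programming relaxation

For $\mu=(\mu_i)\in\Delta(D)^N$, let $\widehat W_r(\mu)$ be the maximum of $\mathbb E_{\lambda_r}W_r$ over the distributions $\lambda_r$ on $D^{N_r}$ whose marginals $\lambda_{r,i}$ equal $\mu_i$. The basic linear programming relaxation and its integrality gap are

$$\mathrm{LP}=\max_\mu\sum_r\widehat W_r(\mu),\qquad \alpha(\Gamma)=\inf\frac{\mathrm{OPT}}{\mathrm{LP}},$$

where the infimum is over all $\Gamma$-systems with $\mathrm{LP}>0$. Let $\mathcal R_+$ be the set of resources whose table is not identically zero. A uniformly random profile shows that

$$\mathrm{LP}\ge \mathrm{OPT}\ge q^{-k}\sum_r\max W_r\ge q^{-k}|\mathcal R_+|.\tag{1}$$

In particular, $q^{-k}\le\alpha(\Gamma)\le1$.

A *price vector* $p$ has an entry $p_{r,i}(d)$ for each $r\in\mathcal R_+$, $i\in N_r$ and $d\in D$. We write

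$$p_r(b)=\sum_{i\in N_r}p_{r,i}(b_i),\qquad p_i(d)=\sum_{r\in\mathcal R_+:\,i\in N_r}p_{r,i}(d),$$

$$h_r(p)=\max_b\,[W_r(b)-p_r(b)],\qquad h_i(p)=\max_d p_i(d).$$

The next lemma is standard duality, with a bound on the prices. It holds for any finite action set and any tables with values in $[0,B]$. Total variation distance is denoted by TV.

**Lemma 3.1.** *(i) For all $\mu$ and all distributions $\lambda_r$ on $D^{N_r}$,*

$$\widehat W_r(\mu)\ge\mathbb E_{\lambda_r}W_r-B\sum_{i\in N_r}\mathrm{TV}(\lambda_{r,i},\mu_i).$$

*(ii) For all functions $v_i:D\to\mathbb R$ and every price vector $p$,*

$$\max_\mu\Big[\sum_r\widehat W_r(\mu)+\sum_i\mathbb E_{\mu_i}v_i\Big]\le\sum_{r\in\mathcal R_+}h_r(p)+\sum_i\max_d\,[v_i(d)+p_i(d)].$$

*Equality holds for some $p$ with entries in $[0,B]$.*

**Proof.** For (i), draw $b$ from $\lambda_r$ and change each coordinate according to a maximal coupling of $\lambda_{r,i}$ and $\mu_i$. The result has marginals $\mu_i$, and it differs from $b$ with probability at most the sum of the distances.

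For (ii), consider

$$\sum_r\mathbb E_{\lambda_r}W_r+\sum_i\mathbb E_{\mu_i}v_i+\sum_{r,i}\langle p_{r,i},\mu_i-\lambda_{r,i}\rangle .$$

Its maximum over all $\lambda,\mu$ is the right side, and its maximum over consistent $\lambda,\mu$ is the left side. This gives the inequality. Minimizing over prices in $[0,B]$ turns the last sum into $-B\sum_{r,i}\mathrm{TV}(\lambda_{r,i},\mu_i)$. Part (i) and the minimax theorem then give equality. $\square$

## 4. Limitations of local protocols

### 4.1. A bound for all local protocols

Our first result uses the covering argument for anonymous networks (Angluin, 1980). Covers are related to the relaxation in a similar way by Yoshida (2011) and by Barto and Butti (2022).

**Theorem 4.1.** *For every $\beta>\alpha(\Gamma)$ there is an integer $s_0$ such that no local protocol is $\beta$-efficient on all $\Gamma$-systems of size at most $s_0$.*

**Proof.** Choose a system $I$ with $\mathrm{OPT}(I)<\beta\,\mathrm{LP}(I)$, and a rational optimal solution $(\mu,\lambda)$ with common denominator $L$. Make $L$ copies of every agent and resource. Label $L\mu_i(d)$ copies of agent $i$ with $d$, and $L\lambda_r(b)$ copies of resource $r$ with $b$.

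For each $i\in N_r$, match the copies of $r$ bijectively to the copies of $i$, so that a copy labeled $b$ is matched to a copy labeled $b_i$. This is possible because $\lambda_{r,i}=\mu_i$. We obtain a $\Gamma$-system $I'$, and the labels show that $\mathrm{OPT}(I')\ge L\cdot\mathrm{LP}(I)$. Let $s_0$ be the size of $I'$.

Suppose a protocol has an equilibrium $[y,x]$ on $I$. Give every copy the choice or state of its original, obtaining $[y',x']$ on $I'$. A copy of agent $i$ belongs to exactly one copy of each resource of $i$. With the choices held fixed, the states of these resources have, at each time, the same joint law as their originals. The copy of $i$ therefore plays a best reply in every state reachable from $x'$.

Some reachable state $x''$ is recurrent, so $[y',x'']$ is an equilibrium. Its value is at most $L\cdot\mathrm{OPT}(I)<\beta\,\mathrm{OPT}(I')$. $\square$

### 4.2. A bound for state based potential games

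**Theorem 4.2.** *Suppose a local protocol induces an exact state based potential game on every $\Gamma$-system. Then there is a stateless protocol with the same signal set that induces potential games and is $\beta$-efficient on every system on which the original protocol is $\beta$-efficient.*

**Proof.** *Step 1: construct local potentials.* Fix a type of resource $r$ and form a weighted directed graph on $Y^{N_r}\times X_r$. A change of one agent's choice is an edge whose weight is the change in that agent's payment. A state transition of positive probability is an edge of weight zero.

No closed walk has positive weight. For a private resource, this follows by applying Definition 2.2 to a system with one agent and no ordinary resources. For an ordinary resource, place $L$ copies of it on the same agents and let all copies follow the walk. On each transition edge, let the private resources take any feasible transition. One traversal raises the potential by at least $L$ times the weight of the walk, minus a constant independent of $L$. If the weight were positive, then for large $L$ repeated traversals would make the potential unbounded on a finite set.

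Let $\phi_r(y_r,x_r)$ be the largest weight of a walk ending at $(y_r,x_r)$. It is finite, and along each edge it increases by at least the weight of the edge.

*Step 2: remove the state.* Let $\Phi_r(y_r)=\max_{x_r}\phi_r(y_r,x_r)$, and let resource $r$ pay $\Phi_r(y_r)$ to each of its agents. This stateless protocol has potential $\sum_r\Phi_r$, so it has a Nash equilibrium on every system.

Let $y$ be any such equilibrium. The set $X^*=\prod_r\arg\max\phi_r(y_r,\cdot)$ is closed under the original state dynamics with $y$ fixed. If $x\in X^*$ and $y'$ is a unilateral deviation by agent $i$, then

$$U_i(y',x)-U_i(y,x)\le\sum_{r:\,i\in N_r}[\phi_r(y'_r,x_r)-\phi_r(y_r,x_r)]\le\sum_{r:\,i\in N_r}[\Phi_r(y_r')-\Phi_r(y_r)]\le0 .$$

Hence $y$, together with any recurrent state in $X^*$, is an equilibrium of the original protocol. $\square$

This theorem concerns the worst equilibrium. It does not conflict with the known benefits of state for budget balance and equilibrium selection.

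## 5. Exact optimization with local protocols

The *centralized problem* for $\Gamma$ is to maximize $W$ for a given $\Gamma$-system whose resources may also carry nonnegative rational weights.

**Theorem 5.1.** *The following statements are equivalent.*

*(i) For every $s$, some local protocol is $1$-efficient on all $\Gamma$-systems of size at most $s$.*

*(ii) $\alpha(\Gamma)=1$.*

*(iii) For all $s\ge2$ and $\tau\ge1$, there is a deterministic local protocol, with no signals and $O(\log(s\tau))$ bits of state per resource, that is $1$-efficient on all $\Gamma$-systems of size at most $s$. On these systems, every $\tau$-responsive process reaches an equilibrium from every initial condition in expected time polynomial in $s$ and $\tau$.*

*If these statements hold, the centralized problem is solvable in polynomial time. Otherwise it is NP-hard.*

Clearly (iii) implies (i), and Theorem 4.1 shows that (i) implies (ii). The last assertion is the dichotomy of Thapper and Živný (2016, Theorems 1 and 6), since (ii) says that the relaxation is exact. The rest of this section assumes (ii) and proves (iii).

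### 5.1. Background: families with an exact relaxation

We use the following result of Thapper and Živný (2016). It combines their Lemma 3, Proposition 3, Theorem 4 and Corollary 1, numbered as in the arXiv version, with signs reversed for maximization.

**Proposition 5.1.** *Suppose $\alpha(\Gamma)=1$. There are a nonempty set $C\subseteq D$ and a probability distribution $\omega$ on maps $g:C\times C\to C$ satisfying $g(d,e)=g(e,d)$ and $g(d,d)=d$, with the following properties. Let $\Lambda$ be the set of rational valued functions $F$ on powers of $C$ such that*

$$\mathbb E_{g\sim\omega}F(g(b,c))\ge\tfrac12\,[F(b)+F(c)]\quad\text{for all }b,c,\tag{2}$$

*where $g$ acts coordinatewise.*

*(i) Every $\Gamma$-system has an optimal profile in $C^N$.*

*(ii) The functions of $\Gamma$, restricted to $C$, belong to $\Lambda$.*

*(iii) For each $d\in C$, some unary function $u_d\in\Lambda$ has $d$ as its unique maximizer.*

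*(iv) The relaxation over $C$ is exact for every finite sum of members of $\Lambda$.*

It follows from (2) that $\Lambda$ contains the constants and is closed under nonnegative rational combinations, substitution of variables, and maximization over a variable. Since $g(d,d)=d$, it is also closed under fixing the value of a variable.

### 5.2. Anonymous tie-breaking

Random perturbations are the usual way to isolate an optimum (Mulmuley, Vazirani, & Vazirani, 1987). In our setting, the random values would be part of the state, and an arbitrary initial state could contain bad ones. We therefore give all agents the same bonus. Such a bonus depends only on how many agents take each action. The next lemma shows that these counts are enough.

**Lemma 5.1.** *Let $F\in\Lambda$ be a function on $C^N$. Suppose that $\sum_i v(a_i)$ is constant on $\arg\max F$ for every unary $v\in\Lambda$. Then $F$ has a unique maximizer.*

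**Proof.** Suppose that $O=\arg\max F$ has at least two elements.

*Step 1: reduce to two maximizers.* Let $\xi(a)=(u_d(a_i))_{i\in N,d\in C}$. If $\theta$ is a positive vector sufficiently close to the indicator of $\{(i,a_i):i\in N\}$, then $a$ is the unique maximizer of $\langle\theta,\xi(\cdot)\rangle$ on $C^N$. The points $\xi(a)$ are therefore distinct, and no three are collinear. Consequently, the vectors $\theta$ at which three profiles tie lie in finitely many subspaces of codimension two.

Choose a segment that avoids these subspaces and whose endpoints are positive rational vectors uniquely selecting two different elements of $O$. Move along it to the first point $\theta$ at which the maximizer over $O$ is not unique. This point is rational, and exactly two elements $a,a'\in O$ are maximal there. For a large integer $L$, the function $F'=LF+\langle\theta,\xi(\cdot)\rangle$ belongs to $\Lambda$ and has $\arg\max F'=\{a,a'\}$.

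*Step 2: determine the action of $\omega$.* Applying (2) to $F'$ gives $g(a,a')\in\{a,a'\}$ with probability one. Fix $\ell$ with $a_\ell\ne a'_\ell$. Applying (2) to $u_{a_\ell}$ and to $u_{a'_\ell}$ shows that each outcome has probability at least $1/2$. Both probabilities thus equal $1/2$.

*Step 3: separate the two maximizers.* If $a$ and $a'$ differ only at $\ell$, then $v=u_{a_\ell}$ contradicts the hypothesis. Otherwise, choose $j\ne\ell$ with $a_j\ne a_j'$ and define

$$H(d,e)=\max\{F'(c):c_j=d,\ c_\ell=e\}.$$

Then $H\in\Lambda$. For any agent $i$, apply (2) to $H$ and the pairs $(a_i,a'_\ell)$ and $(a'_i,a_\ell)$. By Step 2 and the symmetry of $g$, their image is $(a_i,a_\ell)$ or $(a_i',a_\ell')$, each with probability $1/2$. Therefore

$$H(a_i,a_\ell)-H(a_i',a_\ell)\ \ge\ H(a_i,a_\ell')-H(a_i',a'_\ell).\tag{3}$$

For $i=j$ this inequality is strict, because $H$ attains its maximum only at $(a_j,a_\ell)$ and $(a_j',a_\ell')$. Now sum (3) over $i$. The unary functions $H(\cdot,a_\ell)$ and $H(\cdot,a_\ell')$ belong to $\Lambda$, so the hypothesis makes both sums zero. This is a contradiction. $\square$

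Shift and scale the functions $u_d$ so that they take nonnegative integer values, and put $v_0=\sum_{d\in C}u_d$. Choose nonnegative integer valued unary functions $v_1,\dots,v_\kappa\in\Lambda$, with $\kappa\le q$, whose linear span contains all unary members of $\Lambda$. Let the integer $E\ge1$ bound the values of $v_0,\dots,v_\kappa$. These choices depend only on $\Gamma$. Given $s$, define

$$Q=sE+1,\qquad u=Q^{-\kappa-1}\sum_{j=0}^{\kappa}Q^jv_j,\qquad \sigma=\frac{Q^{-\kappa-2}}{2s}.$$

Note that $0\le u\le1$. Let $n_i$ denote the number of resources in $\mathcal R_+$ that contain agent $i$.

**Lemma 5.2.** *On every $\Gamma$-system of size at most $s$, the function $F(a)=W(a)+\sum_iu(a_i)$ has a unique maximizer $a^*$ on $C^N$, and $W(a^*)=\mathrm{OPT}$. Moreover, there are prices $p^*$ in $[0,B+1]$ such that, for all $r\in\mathcal R_+$, $b\in C^{N_r}$, $i\in N$ and $d\in C\setminus\{a_i^*\}$,*

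$$W_r(a_r^*)-p^*_r(a^*_r)\ \ge\ W_r(b)-p^*_r(b)+\sigma\,|\{j\in N_r:b_j\ne a_j^*\}|,\tag{4}$$

$$u(a_i^*)+p_i^*(a_i^*)\ \ge\ u(d)+p_i^*(d)+\sigma n_i.\tag{5}$$

**Proof.** The sums $\sum_iv_j(a_i)$ lie in $\{0,\dots,Q-1\}$. They are the $\kappa+1$ lowest digits of the integer $Q^{\kappa+1}F(a)$ in base $Q$, and the remaining digits form $W(a)$. All maximizers of $F$ therefore maximize $W$ on $C^N$ and agree on these sums. Since $F\in\Lambda$, Lemma 5.1 gives uniqueness. Proposition 5.1(i) gives optimality.

Let $\gamma=Q^{-\kappa-2}$ and $\tilde u_i=u-\gamma u_{a_i^*}$. The term $v_0$ contributes $u_{a_i^*}$ to $u$ with coefficient $Q\gamma$, so $\tilde u_i\in\Lambda$. The value $F(a^*)$ exceeds every other value of $F$ by at least $Q\gamma$, while $0\le\gamma\sum_iu_{a_i^*}(a_i)<Q\gamma$. Hence $a^*$ also maximizes $W+\sum_i\tilde u_i$ on $C^N$.

Proposition 5.1(iv) and Lemma 3.1(ii), applied on $C$, give prices $p$ in $[0,B]$ with

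$$\sum_{r\in\mathcal R_+}\max_b\,[W_r(b)-p_r(b)]+\sum_i\max_d\,[\tilde u_i(d)+p_i(d)]=W(a^*)+\sum_i\tilde u_i(a_i^*).$$

Evaluating every bracket at $a^*$ already gives the right side, so $a^*$ attains every maximum. In particular, $u(a_i^*)+p_i(a_i^*)\ge u(d)+p_i(d)+\gamma$ for $d\ne a_i^*$.

Obtain $p^*$ by adding $\sigma$ to each entry $p_{r,i}(d)$ with $d\ne a_i^*$. This gives (4). It also gives (5), because $\gamma-\sigma n_i\ge\sigma n_i$. $\square$

### 5.3. The price protocol

Let $\eta=\sigma/(6\tau)$, which is the reciprocal of an integer. Let $\mathbf 1_d$ denote the unit vector of action $d$.

**States.** Each resource $r\in\mathcal R_+$ stores prices $p_{r,i}(d)\in\eta\mathbb Z\cap[0,B+1]$ for $i\in N_r$ and $d\in C$. Other resources have no state.

**Agent utility functions.** If $a_i\in C$, then $U_i(a_i,p)=u(a_i)+p_i(a_i)$. Otherwise $U_i(a_i,p)=-1$. The terms $u(a_i)$ and $-1$ are paid by the private resource.

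**State dynamics.** If $a_r\notin C^{N_r}$, the state of $r$ is unchanged. Otherwise, the resource selects the lexicographically first maximizer $b_r$ of $W_r(b)-p_r(b)$ on $C^{N_r}$ and sets

$$p_{r,i}\leftarrow p_{r,i}+\eta\,(\mathbf 1_{b_{r,i}}-\mathbf 1_{a_i}),\qquad i\in N_r,\tag{6}$$

truncating the entries to $[0,B+1]$.

In words, a resource raises its offer for the action it wants at the current prices and lowers its offer for the action it received. The analysis follows the perceptron argument (Novikoff, 1962), with an extra term for the delays of the agents.

**Proof of Theorem 5.1.** It remains to verify (iii) for this protocol. Actions outside $C$ are strictly worse than all actions in $C$. They occur in no equilibrium, and all agents leave them permanently within expected time $O(s\tau)$. We therefore start the clock with $a(0)\in C^N$.

*Step 1: bound the progress of one update.* For a pair $[a,p]$, let $K$ be the number of pairs $(r,i)$ with $b_{r,i}\ne a_i$. Let $\rho_i=\max_dU_i(d,p)-U_i(a_i,p)$ be the regret of agent $i$. The optimality of $b_r$ and (4) give

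$$\sum_{i\in N_r}\langle p^*_{r,i}-p_{r,i},\mathbf 1_{b_{r,i}}-\mathbf 1_{a_i^*}\rangle\ge\sigma\,|\{i\in N_r:b_{r,i}\ne a_i^*\}|.$$

The definition of $\rho_i$ and (5) give

$$\sum_{r\in\mathcal R_+:\,i\in N_r}\langle p^*_{r,i}-p_{r,i},\mathbf 1_{a_i^*}-\mathbf 1_{a_i}\rangle\ge\sigma n_i\,\mathbb I\{a_i\ne a_i^*\}-\rho_i .$$

If $b_{r,i}\ne a_i$, then at least one of the two differs from $a_i^*$. Summing the inequalities, the inner product of $p^*-p$ with the update direction in (6) is at least $\sigma K-\sum_i\rho_i$. That direction has squared norm $2K$, and truncation does not increase the distance to $p^*$. Thus $V(t)=\|p(t)-p^*\|^2$ satisfies

$$V(t+1)\le V(t)-2\eta(\sigma-\eta)K(t)+2\eta\sum_i\rho_i(t).\tag{7}$$

*Step 2: identify the equilibria.* Hold the profile of an equilibrium fixed. All regrets vanish along the resulting state trajectory, so (7) and recurrence force $K=0$. Then $a_r$ maximizes $W_r-p_r$ and $a_i$ maximizes $u+p_i$, for every $r$ and $i$. The prices cancel in the sum, so $a$ maximizes $F$ and equals $a^*$. Conversely, a pair with $K=0$ and zero regrets is a fixed point and an equilibrium.

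*Step 3: account for delays.* Let $K_i(t)$ count the disagreements involving agent $i$, so that $K=\sum_iK_i$. A move never increases regret, so

$$\rho_i(t+1)\le\rho_i(t)+2\eta K_i(t).$$

Let $T_i(t)$ be the number of consecutive steps $t+1,t+2,\dots$ with $\rho_i>0$. Its expectation given the history through time $t$ is at most $\tau$. Iterating the last inequality from the most recent time of zero regret, or from time $0$, gives

$$\rho_i(t')\le\rho_i(0)\,\mathbb I\{t'\le T_i(0)\}+2\eta\sum_{t<t'}K_i(t)\,\mathbb I\{t'\le t+T_i(t)\}.\tag{8}$$

Fix a horizon $T$ and write $\mathcal K=\mathbb E\sum_{t\le T}K(t)$. Since $\sum_i\rho_i(0)\le s^2(B+2)$, we obtain

$$\mathbb E\sum_{t\le T}\sum_i\rho_i(t)\le2\tau s^2(B+2)+2\eta\tau\mathcal K .$$

Now sum (7) and use $2\eta+4\eta\tau\le\sigma$ and $V(0)\le skq(B+1)^2$. This yields

$$\eta\sigma\mathcal K\le skq(B+1)^2+4\eta\tau s^2(B+2).$$

Hence $\mathcal K$ is bounded by a polynomial in $s$ and $\tau$, uniformly in $T$.

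By (8), a step with $\rho_i>0$ lies in the initial stretch or within $T_i(t)$ steps of a time $t$ with $K_i(t)>0$. The expected number of steps up to $T$ with a disagreement or a positive regret is therefore at most $(\tau+1)(\mathcal K+s)$. The first step with neither is an equilibrium, by Step 2. Letting $T\to\infty$ proves the time bound. Since $\tau$-responsive processes exist, it also proves that an equilibrium exists. $\square$

## 6. The optimal price of anarchy

We now show that the bound of Theorem 4.1 is tight for every family. Write $\alpha=\alpha(\Gamma)$ and fix $0<\beta<\alpha$. Ordinary resources with a zero table will pay nothing and have no state, so we delete them.

### 6.1. Certificates of efficiency

**Definition 6.1 (Certificate).** A price vector $\pi$ is a certificate for the profile $a$ if

$$\pi_r(b)\ge\beta W_r(b)-W_r(a_r)\qquad\text{for all }r\in\mathcal R_+,\ b\in D^{N_r},\tag{9}$$

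$$\pi_i(d)\le0\qquad\text{for all }i\in N,\ d\in D.\tag{10}$$

Summing (9) at an optimal profile and using (10) gives $W(a)\ge\beta\,\mathrm{OPT}$. Each resource can check (9) by itself. The agents will check (10) through their own incentives.

Some parts of a system may perform poorly while others have a surplus. We move this surplus along the bipartite incidence graph on $\mathcal R_+\cup N$. For a vertex set $S$, let $\partial S$ be the set of edges with exactly one end in $S$.

**Lemma 6.1.** *Given a profile $a$, prices $p$, and numbers $\sigma_v\ge0$ for the vertices, put*

$$e_r=W_r(a_r)-\beta h_r(p)-\sigma_r,\qquad e_i=-\beta h_i(p)-\sigma_i .$$

*Suppose $G\ge0$ and $\sum_{v\in S}e_v\ge-G|\partial S|$ for all $S$. Then there are numbers $c_{r,i}\in[-G,G]$ such that $\pi_{r,i}(d)=\beta p_{r,i}(d)+c_{r,i}$ satisfies (9) with slack $\sigma_r$ and (10) with slack $\sigma_i$.*

**Proof.** By the supply and demand theorem of Gale (1957), the hypothesis gives a flow of magnitude at most $G$ on each edge whose net outflow at each vertex $v$ is at most $e_v$. Let $c_{r,i}$ be the flow from $i$ to $r$. Then $\sum_ic_{r,i}\ge-e_r$ and $\sum_rc_{r,i}\le e_i$. Combine these with $p_r(b)\ge W_r(b)-h_r(p)$ and $p_i(d)\le h_i(p)$. $\square$

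The next lemma shows that the transfers can be bounded independently of the system.

**Lemma 6.2.** *Let $J=\lceil kq^k/(\alpha-\beta)\rceil$. Every optimal profile of every $\Gamma$-system has a certificate whose entries are multiples of $1/J$ of absolute value at most $3B+1$.*

**Proof.** Let $a$ be optimal. Let $\mu$ solve the relaxation, and let $p$ with entries in $[0,B]$ attain equality in Lemma 3.1(ii) for $v_i=0$. We have

$$h_r(p)\ge\widehat W_r(\mu)-\sum_{i}\langle p_{r,i},\mu_i\rangle,\qquad h_i(p)\ge\sum_r\langle p_{r,i},\mu_i\rangle .$$

Over all vertices, both sides sum to LP. All these inequalities are therefore equalities.

Fix a vertex set $S$. Let $S^\circ$ consist of the resources in $S$ whose agents all lie in $S$. Let $\mathrm{OPT}^\circ$ and $\mathrm{LP}^\circ$ be the values of the subsystem formed by $S^\circ$. When the equalities are summed over $S$, the price terms on internal edges cancel. Each resource in $S\setminus S^\circ$ contributes at most $B$ and has a boundary edge of its own. Each boundary edge whose agent lies in $S$ contributes at most $B$. Hence

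$$\sum_{v\in S}h_v(p)\le\mathrm{LP}^\circ+B|\partial S|.$$

Next, change the actions of the agents in $S$ to an optimum of the subsystem. Every affected resource outside $S^\circ$ has a boundary edge. Since $a$ is optimal,

$$\sum_{r\in S^\circ}W_r(a_r)\ge\mathrm{OPT}^\circ-B|\partial S|\ge\alpha\,\mathrm{LP}^\circ-B|\partial S| .$$

Take $\sigma_i=0$ and $\sigma_r=(\alpha-\beta)q^{-k}$. By (1), $\sum_{v\in S}\sigma_v\le(\alpha-\beta)\mathrm{LP}^\circ+|\partial S|$.

These three estimates and the nonnegativity of the tables verify the hypothesis of Lemma 6.1 with $G=2B+1$. Round the resulting entries down to multiples of $1/J$. This preserves (10), and it preserves (9) because $k/J\le\sigma_r$. $\square$

### 6.2. A protocol independent of the system size

The following protocol uses two moods, in the manner of Young (2009). Let $M=\{0,1\}$. Private resources pay nothing and have no state.

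**States.** Each resource $r\in\mathcal R_+$ stores the last observed choices $\hat y_r=(\hat a_r,\hat z_r)$. It is either *discontent* or *content*. A content resource also stores a table $(\pi_{r,i}(d))_{i,d}$ on the grid of Lemma 6.2 that satisfies (9) for $\hat a_r$. The table with all entries equal to $B$ always qualifies.

**Agent utility functions.** A content resource pays $\pi_{r,i}(a_i)$ if $z_i\ne\hat z_i$, and zero otherwise. A discontent resource pays $1$ if $y_i\ne\hat y_i$, and zero otherwise.

**State dynamics.** A content resource that observes $y_r=\hat y_r$ keeps its state. In every other case the resource stores $y_r$ and draws its new state uniformly from the states compatible with $y_r$.

By flipping its signal, an agent can collect $\pi_i(d)$ for any action $d$, including its current one. This is how the bit enforces all of (10).

**Theorem 6.1.** *For every $0<\beta<\alpha(\Gamma)$, this protocol is $\beta$-efficient on all $\Gamma$-systems, and the better reply with inertia dynamics reach an equilibrium almost surely. Consequently, the supremum of the price of anarchy over local protocols equals $\alpha(\Gamma)$, and one signal bit per agent suffices to approach it.*

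**Proof.** With $y$ fixed, the recurrent states are those in which every resource is content and stores $y_r$. In such a state, $y$ is a Nash equilibrium exactly when (10) holds. Every equilibrium therefore carries a certificate, and Lemma 6.2 shows that an equilibrium exists.

For convergence, note that after one step the stored choices are correct. Consider a connected component that is not at equilibrium. An agent that belongs to a discontent resource has a strict better reply, namely to change its action and keep its signal. If all resources are content, some agent has a strict better reply because (10) fails.

With positive probability, every agent with a strict better reply moves and every resource that redraws becomes discontent. Repeating this event makes the whole component discontent. Every move is then a strict better reply. With positive probability, the agents next select an optimal profile and the resources draw the certificate of Lemma 6.2.

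Components at equilibrium stay there. The process is a finite Markov chain, so it is absorbed almost surely. The last assertion follows from Theorem 4.1. $\square$

### 6.3. Convergence in polynomial time

The preceding protocol searches at random, and we claim no time bound for it. A logarithmic amount of state gives the same guarantee in polynomial time.

**Theorem 6.2.** *Fix $0<\beta<\alpha(\Gamma)$. For all $s\ge2$ and $\tau\ge1$, there is a local protocol, with one signal bit per agent and $O(\log(s\tau))$ bits of state per resource, that is $\beta$-efficient on all $\Gamma$-systems of size at most $s$. On these systems, every $\tau$-responsive process reaches an equilibrium from every initial condition in expected time polynomial in $s$ and $\tau$.*

The proof is in the Appendix. The protocol needs neither synchronized counters nor shared randomness. Its constants grow very quickly as $\beta$ approaches $\alpha(\Gamma)$.

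## 7. Illustrations

### 7.1. Tasks that require a team

Let $D=\{0,1\}$, where action $1$ means that a vehicle is deployed. Let $\Gamma$ consist of the *task* $a_1a_2\cdots a_k$, which succeeds only if its whole team is deployed, and the *saving* $1-a_1$.

Given $\mu$, draw one threshold uniformly from $[0,1]$ and deploy the vehicles for which $\mu_i(1)$ exceeds it. A task then succeeds with probability $\min_{i\in N_r}\mu_i(1)=\widehat W_r(\mu)$, and the savings keep their expectations. Hence $\alpha(\Gamma)=1$, and the price protocol makes every equilibrium optimal on systems up to any given size.

**Claim 1.** *Let $k=h^2$ for an integer $h\ge2$. A local protocol with no signals that always induces exact state based potential games cannot be $\beta$-efficient on all systems of size at most $2k+h$ for any $\beta>1/h$.*

**Proof.** By Theorem 4.2, we may assume that the protocol is stateless and induces potential games. Let $I_j$ have $k$ agents, $h$ copies of their common task, and one saving for agent $j$. If full deployment is not an equilibrium of some $I_j$, then that system has an equilibrium of value at most $1$, while its optimum is $h$.

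Otherwise, consider the system with $h$ copies of the task and one saving for every agent. At full deployment, agent $j$ faces the same comparison as in $I_j$. Full deployment is therefore an equilibrium. Its value is $h$, while the optimum is $h^2$. $\square$

### 7.2. Channel selection

Suppose there are two channels, and each pair of interfering agents earns one unit when its members use different channels. Uniform marginals give every pair full value in the relaxation. A random profile earns half of this value, and on large complete graphs no profile earns asymptotically more. Thus $\alpha(\Gamma)=1/2$.

The stateless protocol that pays $W_r$ already guarantees $1/2$, since at equilibrium each agent differs from at least half of its neighbors. By Theorem 4.1, no local protocol does better. A central planner can guarantee $0.878$ in polynomial time (Goemans & Williamson, 1995). The agreement between local protocols and centralized algorithms in Theorem 5.1 therefore does not extend to approximation.

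## 8. Conclusions

For every finite family of nonnegative rational local objectives, the integrality gap of the basic relaxation determines what anonymous local protocols can guarantee. Unless P = NP, they can guarantee optimality for every size bound exactly when the centralized problem is tractable. In that case a deterministic price rule finds the optimum in polynomial expected time. Any improvement over stateless protocols in the price of anarchy requires games that are not exact state based potential games.

Three questions remain open. We have not determined the optimal price of anarchy without signals when $\alpha(\Gamma)<1$. Theorem 4.2 does not cover ordinal potentials. Finally, our time bounds count a resource of integer weight $w$ as $w$ resources, so they are only pseudopolynomial for weighted systems.

## Appendix

The proof of Theorem 6.2 has two parts. Lemma A.1 finds a profile and a certificate in an idealized auction, in which all resources start together and agents respond immediately. We then implement this auction as a local protocol. The implementation follows the principle of local checking and global reset from self-stabilization (Awerbuch, Patt-Shamir, & Varghese, 1991), with the reset carried by the agents' moves.

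### A.1. A synchronous auction

In a *synchronous auction*, all resources begin with a prescribed memory. In each round, every resource posts a payment function on $Y=D\times\{0,1\}$ for each of its agents. Every agent selects a maximizer of its total payment, with ties broken arbitrarily. Each resource then updates its memory from the choices of its agents. The rules of a resource depend only on its type.

Such an auction can perform a *sign test*. Suppose each resource of agent $i$ holds an integer. It offers this integer for signal $1$ and zero for signal $0$, and the private resource lowers its offer for signal $1$ by $1/2$. The agent's signal tells all its resources whether the sum is positive. On a connected system of size at most $s$, repeating this test $s$ times computes the logical OR of bits held by the resources.

**Lemma A.1.** *For each $s\ge2$, there is a synchronous auction with a fixed number of rounds polynomial in $s$, and with $O(\log s)$ bits of memory per resource, that has the following property. On every connected system of size at most $s$, with probability at least $1/2$ over its initial random draws and for all ways of breaking ties, it ends with choices $(a_i,0)$ and with a certificate for $a$ stored at the resources. In the last round, every resource pays $1$ for the choice $(a_i,0)$ and zero otherwise.*

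**Proof.** Put $\varepsilon=\alpha-\beta$ and $m=|\mathcal R_+|$. Choose integers $J$ and $\chi$, depending only on $\Gamma$ and $\beta$, such that

$$\frac{k(qB^2/2+1)}{J}+\frac{Bk^2}{\chi}\le\frac{\varepsilon q^{-k}}2 .\tag{11}$$

*Step 1: draw colors.* Each private resource draws one of $\chi$ colors uniformly and announces it by sign tests. Call a resource in $\mathcal R_+$ *bad* if two of its agents have the same color. The expected number of bad resources is at most $mk^2/(2\chi)$. With probability at least $1/2$, their number is at most $mk^2/\chi$. We assume this event from now on.

*Step 2: approximate the relaxation.* Starting from $p=0$, post the prices $p_{r,i}$ and apply (6) for $J^2$ rounds. Use the full action set $D$, step size $1/J$, truncation to $[0,B]$, and no bonus. Let $\mu_i$ and $\lambda_r$ be the empirical distributions of $a_i$ and $b_r$, and let $g(t)$ be the update direction. Lemma 3.1(ii) gives

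$$\mathrm{LP}\le\sum_rW_r(b_r(t))-\langle p(t),g(t)\rangle .$$

As in Zinkevich (2003), every price vector $p'$ with entries in $[0,B]$ satisfies

$$\|p(t+1)-p'\|^2\le\|p(t)-p'\|^2-\frac2J\langle p'-p(t),g(t)\rangle+\frac{2km}{J^2}.$$

The initial squared distance is at most $kmqB^2$. The time average of $\langle p'-p(t),g(t)\rangle$ is thus at most $km(qB^2/2+1)/J$.

Take $p'_{r,i}(d)=B$ where $\lambda_{r,i}(d)>\mu_i(d)$, and zero elsewhere. The time average of $\langle p',g(t)\rangle$ is then $B\sum_{r,i}\mathrm{TV}(\lambda_{r,i},\mu_i)$. Averaging the bound on LP and applying Lemma 3.1(i) gives

$$\sum_r\widehat W_r(\mu)\ge\mathrm{LP}-\frac{km(qB^2/2+1)}{J}.\tag{12}$$

*Step 3: list candidate profiles.* We use the variable folding method of Raghavendra and Steurer (2009) and Yoshida (2011). The *label* of agent $i$ consists of $\mu_i$ and its color, and it is known to all resources of $i$. The set of possible labels does not depend on $s$. Each map from labels to $D$ defines a candidate profile, so there are constantly many candidates.

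Delete the bad resources and merge agents with equal labels, keeping one private resource for each. The result is a $\Gamma$-system in which each remaining ordinary resource keeps its table. By (1), (11) and (12), its relaxation has value at least $(1-\varepsilon/2)\mathrm{LP}$. By the definition of $\alpha$ and the nonnegativity of the deleted tables, some candidate $a$ satisfies

$$W(a)\ge\alpha(1-\varepsilon/2)\,\mathrm{LP}\ge(\beta+\varepsilon/2)\,\mathrm{LP}.\tag{13}$$

*Step 4: search for a certificate.* Let $\sigma=\varepsilon/(2s)$ and $\zeta=1/\lceil s/\sigma\rceil$. For each candidate in a fixed order, start from $\pi=0$ and repeat the following *sweep* a prescribed number of times.

- Each resource that violates (9) selects one violating $b$ and adds $\zeta$ to $\pi_{r,i}(b_i)$ for all $i\in N_r$.
- For each $d\in D$, a sign test on $\pi/\zeta$ checks (10). Wherever (10) fails, the resources of $\mathcal R_+$ containing that agent $i$ subtract $\zeta$ from $\pi_{r,i}(d)$.

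If $m=0$, no update ever occurs. Otherwise $\mathrm{LP}\ge1$. Consider a candidate satisfying (13). In Lemma 6.1, take optimal prices $p$ in $[0,B]$ and $\sigma_v=\sigma$ at every vertex. There are at most $s$ vertices, so

$$\sum_ve_v\ge W(a)-\beta\,\mathrm{LP}-s\sigma\ge0 .$$

By connectivity, the hypothesis of Lemma 6.1 holds with $G=\sum_v|e_v|=O(s)$. There is thus a certificate $\pi^*$ with slack $\sigma$ in every constraint and $\|\pi^*\|^2=O(s^3)$.

The update for one violated constraint adds a vector $\zeta\nu$ with $\|\nu\|^2\le s$ and $\langle\nu,\pi^*-\pi\rangle\ge\sigma$. It lowers $\|\pi-\pi^*\|^2$ by at least $2\zeta\sigma-\zeta^2s\ge\zeta\sigma$. Simultaneous updates involve disjoint coordinates. Hence this candidate causes $O(s^6)$ updates. Prescribe a number of sweeps of order $s^6$ that exceeds this bound. A sweep without updates means that $\pi$ is a certificate, and no later sweep changes it.

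After the sweeps for each candidate, an OR computation determines whether the last sweep contained an update. The resources retain the first candidate for which it did not, together with its certificate. If there is no such candidate, they retain the last one; this case does not arise on the event of Step 1. In the last round they pay for the retained profile as stated. Each resource stores constantly many integers of polynomial magnitude. $\square$

### A.2. Proof of Theorem 6.2

Let $T$ be the number of rounds of the auction. Extend its rules arbitrarily to all contents of its finite memory. Let $G\ge1$ bound the absolute values of all its payments and stored certificate entries. For an integer $\ell$, define

$$w=2\tau\ell,\quad \Delta=2ws,\quad L=2\Delta+w,\quad A=2w+TL,\quad Z=(s+1)A,\quad \delta=\frac1{4sZ}.$$

Choose $\ell=O(\log(s\tau))$ so that $s(\Delta+A+1)2^{-\ell}\le1/4$.

Every resource, including the private ones, stores the last observed choices of its agents. After one step, all resources therefore detect moves correctly. Each resource is in one of five modes.

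- **Rest.** It pays like a content resource in Section 6.2, using its stored table. A private resource pays zero. It becomes Ready if one of its agents moves or if its table violates (9) for the observed actions.
- **Ready.** It pays $2sG$ to each agent that does not move, and zero otherwise. It enters Alarm if one of its agents moves. It also enters Alarm spontaneously with probability $\delta$ per step.
- **Alarm.** For $2w$ steps, it pays $2s^2G$ to each agent that moves, and zero otherwise. It then initializes the auction memory and enters Run.
- **Run.** It executes the $T$ rounds, using a slot of $L$ steps for each. Payments are constant during a slot. It reads the choices at step $\Delta+w$ of the slot and updates its auction memory at the end of the slot. After the last slot it enters Cool.
- **Cool.** For $Z$ steps it pays as in Ready. It then enters Rest.

This requires $O(\log(s\tau))$ bits. Call a resource *active* in Alarm or Run, and say that it *starts* when it enters Alarm. An agent has at most $s$ resources, so the payments have two consequences.

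(a) If an agent belongs to a resource in Alarm, every move is strictly better than staying.

(b) If an agent belongs to a resource in Ready or Cool, and to no active resource, every move is strictly worse than staying.

Call the system *settled* if all resources are in Rest, the stored choices are correct, and the tables form a certificate for the current profile.

**Lemma A.2.** *The equilibria are exactly the settled configurations.*

**Proof.** A settled configuration is a fixed point, and (10) makes it an equilibrium.

Conversely, hold the choices of an equilibrium fixed. Recurrence implies that the stored choices are correct. From Ready, or from Rest with (9) violated, a resource can reach Alarm. From Alarm, Run or Cool, it can return to its present state only by passing through Alarm. In each case some reachable state has a resource in Alarm, which contradicts (a). All resources are therefore in Rest and satisfy (9). The Nash condition gives (10). $\square$

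**Lemma A.3.** *Under a $\tau$-responsive process, each connected component settles in expected time polynomial in $s$ and $\tau$.*

**Proof.** We describe one attempt, beginning at any time after the first step and conditioned on an arbitrary history.

*Step 1: old activity ends.* With probability at least $1-2Zs\delta=1/2$, no spontaneous start occurs in the next $2Z$ steps. Assume this event. Two active periods of one resource are separated by at least $Z$ steps. Each resource is thus active for at most $A$ of the first $Z$ steps. Since $Z>sA$, at one of these steps no resource is active.

By (b), no Ready resource observes a move at that step. By induction, no resource starts during the rest of the interval. At its end, every resource is in Rest or Ready.

*Step 2: a new alarm begins.* Suppose the component is not settled and no resource is Ready. Then either (9) fails, or some agent has a strict better reply that persists until a resource leaves Rest. A resource therefore becomes Ready within expected time $\tau+1$. Some resource then starts within a further expected time $1/\delta$. Let $t_1$ be the first such start. Until then, all resources remain in Rest or Ready.

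*Step 3: the alarm spreads.* By Markov's inequality, applied successively to blocks of length $2\tau$, an agent fails to play a best reply throughout a given interval of $w$ steps with probability at most $2^{-\ell}$. Hence, with probability at least $3/4$, every agent plays a best reply in every interval of $w$ steps within $[t_1,t_1+\Delta+A]$. The next colors of the private resources, which we may regard as drawn in advance, satisfy the event of Lemma A.1 with probability at least $1/2$. Both events hold with probability at least $1/4$, and we assume that they do.

By (a), each agent of a resource in Alarm moves at least twice during that alarm. A neighboring resource that has not yet started is Ready or has started after the first move, and has started after the second. All resources of the component therefore start within $[t_1,t_1+\Delta]$. Since $Z>\Delta$, none returns to Rest before all have finished Run.

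*Step 4: the auction is executed correctly.* Fix a round, and measure time from the earliest beginning of its slot. Every resource begins this slot in $[0,\Delta]$. During $[\Delta,L-1]$, all resources thus post the payments of this round. Each agent finds a maximizer by time $\Delta+w-1$ and keeps it through time $L-1$.

Every resource reads the choices at a time in $[\Delta+w-1,\,2\Delta+w-1]=[\Delta+w-1,\,L-1]$. Hence all resources of an agent read the same maximizer. By induction on the rounds, the run is a valid execution of the auction. It produces a profile $a$ and a certificate.

*Step 5: the component settles.* In the last round the agents reach $(a_i,0)$. The payments of that round and of Cool both favor staying there. Once resources begin to enter Rest, none is active. An agent that still has a resource in Cool stays by (b), and any other agent stays by (10). The component is therefore settled by time $t_1+\Delta+A+Z$.

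An attempt has expected duration $O(Z+\tau+1/\delta)$ and succeeds with probability at least $1/8$, whatever the preceding history. Repeating attempts proves the lemma. $\square$

There are at most $s$ components, and a settled component stays settled. Lemma A.3 therefore gives the time bound and the existence of an equilibrium. By Lemma A.2, every equilibrium carries a certificate, so it satisfies $W(a)\ge\beta\,\mathrm{OPT}$. This proves Theorem 6.2. $\square$

## References

Angluin, D. (1980). Local and global properties in networks of processors. In *ACM symposium on theory of computing*.

Awerbuch, B., Patt-Shamir, B., & Varghese, G. (1991). Self-stabilization by local checking and correction. In *IEEE symposium on foundations of computer science*.

Barto, L., & Butti, S. (2022). Weisfeiler-Leman invariant promise valued CSPs. In *Principles and practice of constraint programming*. arXiv:2205.04805.

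Butti, S., & Dalmau, V. (2021). The complexity of the distributed constraint satisfaction problem. In *Symposium on theoretical aspects of computer science*.

Chandan, R., Paccagnan, D., & Marden, J. R. (2021). Tractable mechanisms for computing near-optimal utility functions. arXiv:2102.04542.

Emek, Y., & Gil, Y. (2020). Twenty-two new approximate proof labeling schemes. arXiv:2007.14307.

Finster, S., Goldberg, P. W., Lock, E., & Tullii, M. (2026). Decentralized dynamics in trading networks. arXiv:2602.20868.

Gairing, M. (2009). Covering games: approximation through non-cooperation. In *Workshop on internet and network economics*.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7.

Goemans, M. X., & Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42.

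Göös, M., & Suomela, J. (2016). Locally checkable proofs in distributed computing. *Theory of Computing*, 12.

Gopalakrishnan, R., Marden, J. R., & Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 39.

Komodakis, N., Paragios, N., & Tziritas, G. (2011). MRF energy minimization and beyond via dual decomposition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33.

Li, C., Xing, Y., He, F., & Cheng, D. (2020). A strategic learning algorithm for state-based games. *Automatica*, 113.

Li, N., & Marden, J. R. (2013). Designing games for distributed optimization. *IEEE Journal of Selected Topics in Signal Processing*, 7.

Marden, J. R. (2012). State based potential games. *Automatica*, 48.

Marden, J. R., & Wierman, A. (2013). Overcoming the limitations of utility design for multiagent systems. *IEEE Transactions on Automatic Control*, 58.

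Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the mathematical theory of automata*.

Paccagnan, D., Chandan, R., & Marden, J. R. (2020). Utility design for distributed resource allocation, Part I: characterizing and optimizing the exact price of anarchy. *IEEE Transactions on Automatic Control*, 65.

Raghavendra, P., & Steurer, D. (2009). How to round any CSP. In *IEEE symposium on foundations of computer science*.

Thapper, J., & Živný, S. (2016). The complexity of finite-valued CSPs. *Journal of the ACM*, 63. arXiv:1210.2987.

Yoshida, Y. (2011). Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *ACM symposium on theory of computing*. arXiv:1006.3368.

Young, H. P. (2009). Learning by trial and error. *Games and Economic Behavior*, 65.

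Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International conference on machine learning*.
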